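\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}

\title{The least degree of a rational shrinkage factor\\ that improves the James--Stein estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $q$-number estimator of Maruyama and Takemura dominates the James--Stein estimator of a $p$-variate normal mean. Its shrinkage factor is a non-decreasing rational function with values in $[0,1]$, of degree about $\sqrt p$. We ask how small the degree of such a factor can be. As $p\to\infty$, the least degree of a dominating factor with values in $[0,1]$ is asymptotic to $(\log p)^2/(4\pi^2)$. If the factor must also be non-decreasing, it is asymptotic to $3(\log p)^2/(8\pi^2)$. The same two thresholds govern domination of the positive-part estimator and of the $q$-number estimator itself. We also give a closed-form factor of degree $O((\log p)^2)$, built from $q$-Pochhammer symbols, which dominates the James--Stein estimator for every $p\ge10$.
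\end{abstract}

\section{Introduction and main results}
Suppose that $X\sim\mathcal N_p(\theta,I_p)$ with $p\geq3$, and assess an estimator of $\theta$ by its quadratic risk $R(\theta,\hat\theta)=\EE_\theta\|\hat\theta(X)-\theta\|^2$. Throughout, $k=p-2$ and
\[
\hat\theta_s(X)=s(\|X\|^2)X,
\]
where $s(w)$, $w\ge0$, is called the shrinkage factor. The estimator $\hat\theta_{\JS}$ of \cite{JS} has the factor $1-k/w$. It dominates $X$, but reverses its direction when $w<k$. The positive-part estimator $\hat\theta_{\JS}^+$, with factor $\max(0,1-k/w)$, removes this defect and lowers the risk \citep{Bar}, at the price of a corner at $w=k$. It was improved in turn by \cite{SS}.

Several smooth improvements on $\hat\theta_{\JS}$ are known. The factors of \cite{Kub} and \cite{Mar} take values in $[0,1]$, but involve incomplete gamma functions. Those of \cite{LK} and \cite{GP} are sums of powers of $w$, but are unbounded near $w=0$. The factor $1-k/(w+1)$ of \cite{MT25} is rational of degree one, but is negative for $w<k-1$. Recently \cite{MT26} found a factor that is rational, takes values in $[0,1]$ and is non-decreasing:
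\begin{equation}\label{qnumber}
\frac1{[m+1]_{v}}=\frac{1-v}{1-v^{m+1}},\qquad v=\frac kw .
\end{equation}
Here $[m+1]_v$ is the $q$-number with base $v$, and we take $m$ to be an integer. They proved that the resulting estimator $\hat\theta(X;m)$ dominates $\hat\theta_{\JS}$ when $m\geq0.95\sqrt{k}$.

The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms, so \eqref{qnumber} has degree $m$. Must the degree grow with the dimension once the factor is confined to $[0,1]$, and if so, how fast? To our knowledge, $\lceil0.95\sqrt k\rceil$ is the lowest degree on record and no lower bound is known. The main theorem gives the answer with its exact constant.

\begin{theorem}\label{thm:main}
Let $\hat\theta^0$ be $\hat\theta_{\JS}$, or $\hat\theta^+_{\JS}$, or $\hat\theta(X;m)$ with $m=\lceil\kappa\sqrt k\rceil$ for a fixed $\kappa\geq0.95$. Let $d(p)$ be the least degree of a rational function $s$ such that $0\le s\le1$ on $[0,\infty)$ and $\hat\theta_s$ dominates $\hat\theta^0$. Let $d^\uparrow(p)$ be the least degree when $s$ is also required to be non-decreasing. There is a constant $C$ such that, for all large $p$,
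\begin{align*}
-C\log p&\le d(p)-\frac{(\log p)^2}{4\pi^2}\le C\log p\,\log\log p,\\
-C\log p&\le d^\uparrow(p)-\frac{3(\log p)^2}{8\pi^2}\le C\log p\,\log\log p.
\end{align*}
The upper bounds are attained by estimators whose risk is strictly below that of $\hat\theta^0$ at every $\theta$.
\end{theorem}

Thus monotonicity raises the degree by one half, whereas the choice among the three benchmarks has no first-order effect. Below the threshold, every factor in the class is worse than $\hat\theta_{\JS}$ at some $\theta$. Slightly above it, one can already beat $\hat\theta_{\JS}^+$ everywhere.

Theorem \ref{thm:main} is asymptotic, and one step of its construction is an existence argument. A closed form is available if we give up the sharp constant. With $t=(1-v)/(1+v)$, the power $v^{m+1}$ in \eqref{qnumber} is a product of copies of $(1-t)/(1+t)$. This is the product with which \cite{New} approximated $|t|$, except that all its nodes coincide. Spreading the nodes geometrically leads to the $q$-Pochhammer symbol $(t;q)_n=\prod_{j=0}^{n-1}(1-q^jt)$.

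\begin{theorem}\label{thm:explicit}
Assume $p\geq10$. Put $r=1+\frac38\log k$, $q=1+1/r$ and $n=\lceil4r^2\rceil$. Then
\begin{equation}\label{poch}
s(w)=\frac{1-v}{1-v\,\{(t;q)_n/(-t;q)_n\}^2},\qquad v=\frac k{w+1},\quad t=\frac{1-v}{1+v},
\end{equation}
is rational of degree at most $2n$ and takes values in $[0,1]$. Moreover $R(\theta,\hat\theta_s)<R(\theta,\hat\theta_{\JS})$ for all $\theta$.
\end{theorem}

At $q=1$, \eqref{poch} is \eqref{qnumber} with $m=2n$ and with $w+1$ in place of $w$. The constants have not been optimized, and the degree falls below $0.95\sqrt k$ only in high dimension (at most $306$ against $950$ for $p=10^6$).

The best uniform rational approximation of $|t|$ of degree $n$ on $[-1,1]$ has error of order $e^{-\pi\sqrt n}$ \citep{Vya,Sta}. This result gives neither bound in Theorem \ref{thm:main}, because domination is a one-sided condition on averages, and the errors it tolerates on the two sides of $w=k$ are very different. For the lower bounds we combine the information inequality method of \cite{HL} with Newman's integral inequality. For the upper bounds we use Newman's product with the tapered nodes discussed by \cite{TNW}. We also use the high-dimensional reduction to a non-negative normal mean \citep{Ruk}, and the analyticity argument for inadmissibility that goes back to \cite{Sac}.

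\section{Proof}
\subsection{The risk difference}
Put
\[
N=\sqrt{2k},\qquad \ell=\log N=\tfrac12\log p+O(1),\qquad W=\|X\|^2,\qquad\lambda=\|\theta\|^2 .
\]
The letters $C$ and $c$ denote positive constants that do not depend on $p$ or $\theta$. Until Section \ref{sec:explicit}, $p$ is large. Recall that the degree is subadditive under sums and products, and invariant under M\"obius changes of variable.

With a factor $s$ we associate
\[
g(w)=ws(w)-(w-k),\qquad x=\frac{w-k}N,\qquad\delta(x)=\frac{ws(w)}N,\qquad H(x)=\delta(x)-x=\frac{g(w)}N .
\]
For all the factors considered below, the identity of \cite{Ste} gives
\begin{equation}\label{stein}
R(\theta,\hat\theta_{\JS})-R(\theta,\hat\theta_s)=\EE\Bigl[-4g'(W)-\frac{g(W)^2}W\Bigr]=\EE[\gamma_s(Z)],
\end{equation}
where $Z=(W-k)/N$ and
\[
\gamma_s(x)=-4H'(x)-2\,\frac kw\,H(x)^2 .
\]
Let $f_\nu(w)$ be the $\chi^2_\nu$ density. The noncentral density is $f_\nu(w;\lambda)=\sum_jP_jf_{\nu+2j}(w)$, where $P_j$ are the Poisson probabilities with mean $\lambda/2$. We shall use
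\begin{equation}\label{chi}
f_{\nu+2}(w)=\frac w\nu f_\nu(w),\qquad 2f_{\nu+2}'=f_\nu-f_{\nu+2},\qquad
\frac{\partial}{\partial\lambda}f_k(w;\lambda)=-\frac{\partial}{\partial w}f_p(w;\lambda).
\end{equation}

\subsection{The lower bounds}
Each benchmark has risk at most that of $\hat\theta_{\JS}$. So let $s$ be rational of degree $n$, with $0\le s\le1$, and assume only that \eqref{stein} is non-negative for all $\theta$.

\subsubsection*{A bound on $H$ for $x>0$}
Define
\[
b(\lambda)=\int_0^\infty g(w)f_k(w;\lambda)\,\rd w,\qquad Q(\lambda)=\int_0^\infty\frac{g(w)^2}wf_p(w;\lambda)\,\rd w .
\]
By \eqref{chi} and integration by parts, $b'(\lambda)=\EE[g'(W)]$. Our assumption therefore reads $Q\le-4b'$. By \eqref{chi} and the Cauchy--Schwarz inequality,
\[
b(\lambda)^2\le\Bigl\{\sum_jP_j(k+2j)\Bigr\}\sum_j\frac{P_j}{k+2j}\int g^2f_{k+2j}\,\rd w=(k+\lambda)Q(\lambda).
\]
Hence $b$ is non-increasing, and $(1/b)'\geq1/\{4(k+\lambda)\}$ wherever $b\ne0$. If $b$ became negative, it would stay negative while $1/b\to+\infty$, which is impossible. Thus $b\geq0$, and integration over $[0,\Lambda]$ gives $b(\Lambda)\le4/\log(1+\Lambda/k)$ for $\Lambda>0$. The last identity in \eqref{chi} also gives $\int_\Lambda^\infty f_p(w;\lambda)\rd\lambda=\Pr(\chi^2_k(\Lambda)\le w)$. Consequently
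\begin{equation}\label{info}
\int_0^\infty\frac{g(w)^2}w\Pr(\chi_k^2(\Lambda)\le w)\,\rd w=\int_\Lambda^\infty Q\,\rd\lambda\le4b(\Lambda)\le\frac{16}{\log(1+\Lambda/k)} .
\end{equation}

Take $\Lambda=Ny/2$ with $1\le y\le N/2$. The variance of $\chi_k^2(\Lambda)$ is $2k+4\Lambda\le8\Lambda^2$. For $x\in[y,2y]$ we have $k+2\Lambda\le w\le3k$, so the probability in \eqref{info} is at least $1/9$ by Cantelli's inequality. The right side of \eqref{info} is at most $32N/y$. It follows that
\begin{equation}\label{L2}
\int_y^{2y}H(x)^2\,\rd x\le\frac{432}y,\qquad1\le y\le N/2 .
\end{equation}
Summing over $y=1,2,4,\dots$ and using $\log_+|u|\le u^2$, we obtain
\begin{equation}\label{logH}
\int_1^{N/2}\log_+|xH(x)|\,\frac{\rd x}x\le C\ell .
\end{equation}

\subsubsection*{The bound on $d(p)$}
Since $s\geq0$, we have $H(-x)\geq x$ for $0<x\le N/2$. The degree of $H$ is at most $n+1$. By Lemma \ref{lem:newman} below and \eqref{logH},
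\[
\pi^2(n+1)\geq\int_1^{N/2}\log\Bigl|\frac{H(-x)}{H(x)}\Bigr|\frac{\rd x}x
\geq\int_1^{N/2}2\log x\,\frac{\rd x}x-C\ell\geq\ell^2-C\ell .
\]
This is the first lower bound.

\subsubsection*{The bound on $d^\uparrow(p)$}
If $s$ is non-decreasing, so is $\delta$. By \eqref{L2}, each of the intervals $[y,2y]$ contains a point where $|H|\le21$. Taking $y=1$ and $y=x/2$, we get
\[
0\le\delta(-x)\le23,\qquad\delta(x)\geq x/2-21\geq x/4\qquad(84\le x\le N/2).
\]
The function $f=H/\delta=1-(1-k/w)/s(w)$ has degree at most $n+1$. On the same range it satisfies $|f(-x)|\geq x/23$ and $|f(x)|\le4|H(x)|/x$. Lemma \ref{lem:newman} and \eqref{logH} now give
\[
\pi^2(n+1)\geq\int_{84}^{N/2}\bigl\{3\log x-\log_+|xH(x)|-\log92\bigr\}\frac{\rd x}x\geq\frac32\ell^2-C\ell,
\]
which is the second lower bound.

\subsection{The limiting problem}\label{sec:limit}
For the upper bounds it is enough to treat $\hat\theta_{\JS}^+$ and $\hat\theta(X;m)$. As $p\to\infty$, their functions $\delta$ tend respectively to
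\[
\delta^0(x)=\max(x,0)\qquad\text{and}\qquad\delta^0(x)=\frac x{1-e^{-ax}},\quad a=\kappa\sqrt2 .
\]
Put $H^0=\delta^0-x$. In both cases $\delta^0$ is non-decreasing and tends to $0$ at $-\infty$. Its derivative is positive where $\delta^0>0$, and is at least $1/2$ on $(0,\infty)$. Also $H^0$ and its derivative decay exponentially at $+\infty$.

Let $Y\sim\mathcal N(\mu,1)$ with $\mu\geq0$, and put $\cR(\mu,\delta)=\EE(\delta(Y)-\mu)^2$. We shall find a real number $x_0$ and a rational function $F$ without real poles, both independent of $p$, with the following properties.
\begin{itemize}
\item[(F1)] $F(x)=x+c_0/x+O(x^{-2})$ as $x\to\infty$, where $0<c_0<2$.
\item[(F2)] $F$ and $F'$ are bounded below by a positive constant on $[x_0,\infty)$.
\item[(F3)] If $\delta=F$ on $[x_0,\infty)$ and $0\le\delta\le F(x_0)$ on $(-\infty,x_0)$, then $\cR(\mu,\delta)<\cR(\mu,\delta^0)$ for all $\mu\geq0$.
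\end{itemize}

\subsubsection*{An improvement with a margin}
Let $\mathcal H$ be the convex set of $C^1$ functions $h$ such that $h=0$ on $(-\infty,1]$, $|h'|\le1/4$, and $h(x)=c_h/x$ for all large $x$, for some real $c_h$. Stein's identity gives
\[
\Gamma_h(\mu):=(1+\mu)^2\{\cR(\mu,\delta^0)-\cR(\mu,\delta^0+h)\}=(1+\mu)^2\,\EE\bigl[(-2h'-2hH^0-h^2)(Y)\bigr].
\]
Thus $\Gamma_h$ extends continuously to $[0,\infty]$, with $\Gamma_h(\infty)=2c_h-c_h^2$, and is concave in $h$. We claim that $\Gamma_h>0$ on $[0,\infty]$ for some $h\in\mathcal H$.

Suppose not. Then the convex set $\{u\in C[0,\infty]:u\le\Gamma_h\text{ for some }h\in\mathcal H\}$ misses the open cone of positive functions. By separation, there is a probability measure $\xi$ on $[0,\infty]$ with $\int\Gamma_h\,\rd\xi\le0$ for all $h\in\mathcal H$. Since $c_h=1$ is possible, $\xi$ is not concentrated at $\infty$. With $\varphi$ the standard normal density, the function
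\[
M(x)=\int_{[0,\infty)}\varphi(x-\mu)(1+\mu)^2\,\xi(\rd\mu)
\]
is therefore positive on the real line. It is entire and tends to $0$ as $x\to-\infty$.

For $h\in C_c^1(1,\infty)$, small multiples of $h$ of both signs belong to $\mathcal H$. Hence $\int(h'+hH^0)M\,\rd x=0$, and so $M'=H^0M$ on $(1,\infty)$. For the positive part, $M$ is then constant, a contradiction. In the other case $M'(z)/M(z)=z/(e^{az}-1)$ throughout the complex plane. The residue of the right side at $2\pi i/a$ is $2\pi i/a^2$, while the residues of $M'/M$ are integers. This contradiction proves the claim.

Fix such an $h$ and put $\delta^1=\delta^0+h$. Then $0<c_h<2$, and $\delta^1$ and its derivative are positive wherever $\delta^0>0$.

\subsubsection*{Rational approximation}
For a measurable $u$ that is $C^1$ on $[1,\infty)$, put
\[
\|u\|_*=\sup_x|u(x)|+\sup_{x\geq1}\{x|u(x)|+x^2|u'(x)|\}.
\]
Integrating by parts on $[1,\infty)$, we have
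\begin{align*}
\cR(\mu,\delta^1+u)-\cR(\mu,\delta^1)
&=\EE[2u(\delta^1-\mu)+u^2;\,Y<1]+2u(1)\varphi(1-\mu)\\
&\quad+\EE[2u'+2u(\delta^1-Y)+u^2;\,Y\geq1].
\end{align*}
If $\|u\|_*\le1$, each term is at most $C\|u\|_*(1+\mu)^{-2}$ in absolute value. As $\min\Gamma_h>0$, there is a small $\eta>0$ such that
\begin{equation}\label{stable}
\|\delta-\delta^1\|_*\le2\eta\quad\Longrightarrow\quad\cR(\mu,\delta)<\cR(\mu,\delta^0)\text{ for all }\mu\geq0 .
\end{equation}

Choose $x_0<1$ with $\delta^0(x_0)=\eta$, and put
\[
\zeta(x)=\frac{x-x_0+2}{1+(x-x_0+2)^2}.
\]
This function maps $[x_0,\infty)$ diffeomorphically onto $(0,2/5]$, with $\zeta\sim1/x$ and $\zeta'\sim-1/x^2$ at infinity. Hence $\delta^1(x)-x=G(\zeta(x))$ for $x\geq x_0$, where $G\in C^1[0,2/5]$, $G(0)=0$ and $G'(0)=c_h$. Let $G_1$ be a polynomial with $G_1(0)=0$, and set $F(x)=x+G_1(\zeta(x))$. On $[x_0,\infty)$,
\[
|F-\delta^1|\le\zeta\sup|G_1'-G'|,\qquad|(F-\delta^1)'|\le|\zeta'|\sup|G_1'-G'| .
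\]
By the Weierstrass theorem, the supremum can be made arbitrarily small. Then (F1) and (F2) hold. Since $0\le\delta^1\le\eta$ on $(-\infty,x_0)$, property (F3) follows from \eqref{stable}.

\subsection{Construction of the shrinkage factor}
Take $\beta=1$ for $d(p)$ and $\beta=3/2$ for $d^\uparrow(p)$. Put
\[
w_0=k+Nx_0,\qquad t=\frac{w-w_0}{w+w_0},\qquad y=Nt\in[-N,N].
\]
Then $w_0/k\to1$ and
\begin{equation}\label{coords}
\frac w{w_0}=\frac{1+t}{1-t},\qquad x-x_0=\frac{w_0}k\,\frac y{1-t},\qquad\frac{\rd y}{\rd x}=\frac k{w_0}(1-t)^2 .
\end{equation}
We construct $\sigma=Ns/2=(k/w)\delta$ as a function of $y$, by joining a right piece to a left piece at $y=0$. Primes on functions of $y$ denote derivatives in $y$.

\subsubsection*{The two pieces}
Write $F(x)=x+H_F(x)$. On the whole real line, $|H_F|\le C/(1+|x|)$ and $|H_F'|\le C/(1+x^2)$. The right piece is $\sigma_R=(k/w)F(x)$. By \eqref{coords} and (F2),
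\begin{equation}\label{right}
\sigma_R'(y)=\frac{k}{w_0(1+t)^2}\Bigl\{F'(x)+\frac2N\bigl(xH_F'(x)-H_F(x)\bigr)\Bigr\}\geq c\qquad(0\le y<N).
\end{equation}
In particular $\rho:=\sigma_R'(0)/\sigma_R(0)$ tends to $\rho_\infty=F'(x_0)/F(x_0)>0$.

Let $\omega(z)=1/(1-z+z^2)$. This function is increasing on $(-\infty,0]$, and $\omega(0)=\omega'(0)=1$. With $A_\alpha$ as in Lemma \ref{lem:A} below, the left piece is
\[
\sigma_L(y)=\sigma_R(0)\Bigl\{(1-\ell^{-1})\,\omega\Bigl(\frac{\rho y}{1-\ell^{-1}}\Bigr)+\frac{\chi(y)}\ell\Bigr\},\qquad
\chi(y)=\begin{cases}(1+y^2)A_1(y)&\text{if }\beta=1,\\ A_0(y)&\text{if }\beta=3/2.\end{cases}
\]
It agrees with $\sigma_R$ in value and derivative at $0$. By Lemma \ref{lem:A}, $|\sigma_L'|\le C$ on $[-N,N]$. The same lemma gives, on $[-N,0]$,
\begin{align}
&c(1+|y|)/\ell\le\sigma_L\le C+C|y|/\ell&&\text{if }\beta=1,\label{left1}\\
&\sigma_L\geq c\ell^{-2},\qquad\sigma_L'\geq c\ell^{-2}(1+|y|)^{-1}&&\text{if }\beta=3/2.\label{left2}
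\end{align}
For the last inequality, use the term $\omega$ on $[-1,0]$ and the term $A_0$ on $[-N,-1]$.

Put $D=(1+t)(\sigma_R-\sigma_L)$. By \eqref{coords},
\[
(1+t)\sigma_R=y+\frac k{w_0}(1-t)\{x_0+H_F(x)\}.
\]
The derivative of this function in $y$ is $1+O(1/N)+H_F'(x)/(1-t)$. It is bounded because $1/(1-t)\le C(1+|x|)$. So $|D'|\le C$ on $[-N,N]$. Also $D(0)=D'(0)=0$ and $|D''|\le C$ on $[-1,1]$. Therefore
\begin{equation}\label{D}
|D(y)|+|yD'(y)|\le C|y|\min(1,|y|)\qquad(|y|\le N).
\end{equation}

\subsubsection*{Joining the pieces}
Let $S$ and $T$ be as in Lemma \ref{lem:switch} below, and define
\[
\sigma=\sigma_L+S\cdot(\sigma_R-\sigma_L),\qquad s=2\sigma/N .
\]
The degree of $\sigma_R$ is bounded and that of $\sigma_L$ is $O(\ell)$. Hence
\begin{equation}\label{degree}
\deg s\le\beta\ell^2/\pi^2+C\ell\log\ell .
\end{equation}
We have
\[
\sigma=\begin{cases}\sigma_R+(1-t)^2\varepsilon_+,\quad\varepsilon_+=TD/(1+t),&y>0,\\
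\sigma_L+\varepsilon_-,\quad\varepsilon_-=(1+t)TD,&y<0.\end{cases}
\]
Lemma \ref{lem:switch} and \eqref{D} give
\begin{align}
|\varepsilon_+|+(1+y)|\varepsilon_+'|&\le C\ell^{-5}(1+y)^{-1}&&(0<y\le N),\label{eplus}\\
|\varepsilon_-|+(1+|y|)|\varepsilon_-'|&\le C\ell^{-5}(1+|y|)^{3-2\beta}&&(-N\le y<0).\label{eminus}
\end{align}

By \eqref{right} and \eqref{eplus}, $\sigma$ increases on $[0,N]$ from $\sigma_R(0)>0$ to $\sigma(N)=N/2$. If $\beta=1$, then \eqref{left1} and \eqref{eminus} give $0<\sigma\le CN/\ell\le N/2$ on $[-N,0]$. If $\beta=3/2$, then \eqref{left2} and \eqref{eminus} give $\sigma>0$ and $\sigma'>0$ on $[-N,0]$. Thus $0\le s\le1$ in both cases, and $s$ is increasing in the second.

\subsection{The risk of the constructed estimator}
We return to the variable $x$ and to $\delta=(w/k)\sigma$. For $x\geq x_0$, \eqref{coords} shows that
\[
\delta-F=\frac{w_0}k(1-t^2)\varepsilon_+\qquad\text{and}\qquad\frac{1+y}{1-t}\geq c(1+x-x_0).
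\]
Using \eqref{eplus} and the formula for $\rd y/\rd x$, we obtain
\begin{equation}\label{close}
|\delta-F|\le\frac{C\ell^{-5}}{1+x-x_0},\qquad|\delta'-F'|\le\frac{C\ell^{-5}}{(1+x-x_0)^2}\qquad(x\geq x_0).
\end{equation}
For $x\le x_0$ we have $1\le1-t\le2$, and \eqref{eminus} gives $|\sigma'|\le C$ and $|\sigma|\le C(1+|x|)$. Consequently
\begin{equation}\label{growth}
|H(x)|\le C(1+|x|),\qquad|H'(x)|\le C\qquad(x\geq-N/2).
\end{equation}
Moreover, $\delta$ and $\delta'$ converge locally uniformly to $\delta^\infty$ and its derivative, where
\[
\delta^\infty(x)=\begin{cases}F(x),&x\geq x_0,\\F(x_0)\,\omega(\rho_\infty(x-x_0)),&x<x_0.\end{cases}
\]
Property (F3) applies to $\delta^\infty$.

Let $H_p^0$ and $\gamma^0$ be the functions $H$ and $\gamma_s$ of the benchmark. We need the following facts: $H_p^0$ satisfies \eqref{growth} and is bounded for $x\geq0$; it converges to $H^0$, with its derivative, locally uniformly off $0$; and
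\begin{equation}\label{bench}
\gamma^0(x)\le Cx^{-3}\qquad(x>0).
\end{equation}
For $\hat\theta^+_{\JS}$ these are clear. For $\hat\theta(X;m)$, put $u=1+2x/N$. Then
\[
H_p^0=\frac{N}{2[m+1]_u}=\frac x{u^{m+1}-1},\qquad-(H_p^0)'=\frac{\sum_{i=1}^miu^{i-1}}{(\sum_{i=0}^mu^i)^2}\in[0,1],
\]
and $2(m+1)/N\to a$. This gives all the facts except \eqref{bench}. For $u>1$, the last fraction is at most
\[
\frac{m(u-1)}{u^{m+1}-1}\le\frac{m}{\binom{m+1}4(u-1)^3}\le Cx^{-3},
\]
which gives \eqref{bench}.

Put $\mu=\lambda/N$. By \eqref{stein}, it remains to prove that
\[
\Delta_p(\mu):=R(\theta,\hat\theta^0)-R(\theta,\hat\theta_s)=\EE[(\gamma_s-\gamma^0)(Z)]>0\qquad\text{for all }\mu\geq0 .
\]
Since $4c_0-2c_0^2>0$, (F1), \eqref{close} and \eqref{bench} give a fixed $x_1>0$ such that, for all large $p$,
\begin{equation}\label{margin}
(\gamma_s-\gamma^0)(x)\geq c/x^2\qquad(x\geq x_1).
\end{equation}
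For $x\le x_1$, \eqref{growth} gives $|\gamma_s-\gamma^0|\le C(1+k/w)e^{-x/2}$. By \eqref{chi}, $(k/w)f_p(w;\lambda)\le f_k(w;\lambda)$. For $\nu\in\{k,p\}$,
\[
\int e^{-(w-k)/N}f_\nu(w;\lambda)\,\rd w=e^{k/N}\Bigl(1+\frac2N\Bigr)^{-\nu/2}e^{-\lambda/(N+2)}\le e^{(1-\mu)/2}.
\]
Together these yield
\begin{equation}\label{tail}
\EE\bigl[|\gamma_s-\gamma^0|(Z);\,Z\le z\bigr]\le Ce^{(z-\mu)/2}\qquad(z\le x_1).
\end{equation}

The variable $Z$ has mean $\mu+2/N$ and variance at most $C(1+\mu)$. Hence $\Pr(\mu/2\le Z\le2\mu)\geq1/2$ for large $\mu$. By \eqref{margin} and \eqref{tail}, there is a $\mu_0$, independent of $p$, such that
\[
\Delta_p(\mu)\geq c\mu^{-2}-Ce^{-\mu/2}>0\qquad(\mu\geq\mu_0).
\]

Finally, let $p\to\infty$ along any sequence, and let $\mu_p\to\mu\in[0,\mu_0]$. Then $Z$ converges in law to $\mathcal N(\mu,1)$. The functions $\gamma_s-\gamma^0$ are uniformly bounded on each fixed half-line $[z,\infty)$, and converge locally uniformly off $0$. The left tail is controlled by \eqref{tail}. Since $\cR(\mu,x+H)=1+\EE[(2H'+H^2)(Y)]$, we obtain
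\[
\Delta_p(\mu_p)\to2\{\cR(\mu,\delta^0)-\cR(\mu,\delta^\infty)\},
\]
which is positive by (F3). By compactness, $\Delta_p>0$ on $[0,\mu_0]$ for all large $p$. Together with \eqref{degree}, this proves Theorem \ref{thm:main}.\qed

\subsection{Proof of Theorem \ref{thm:explicit}}\label{sec:explicit}
Here $k\geq8$, and $v,t,q,n,r$ are as in the theorem. We can write
\[
s=\frac{2t\,(-t;q)_n^2}{(1+t)(-t;q)_n^2-(1-t)(t;q)_n^2}.
\]
Cancelling the common factor $t$ shows that the degree is at most $2n$.

\subsubsection*{The distance from a positive-part rule}
Put $\tau=|t|$ and
\[
\bar v=\min(v,1/v)=\frac{1-\tau}{1+\tau},\qquad B_1=\prod_{j=1}^{n-1}\Bigl(\frac{1-q^j\tau}{1+q^j\tau}\Bigr)^2,\qquad B=\bar v^3B_1 .
\]
Considering the two signs of $t$, we find for $t\ne0$ that
\[
s=(1-v)_++|1-v|\frac B{1-B}.
\]
As $0\le B\le\bar v$, this shows that $0\le s\le1$. Since $|w+1-k|=\tau(w+1+k)$ and $w^{3/2}(w+1+k)\bar v^3\le2k^{5/2}$, it also shows that
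\begin{equation}\label{dist}
0\le ws(w)-w(1-v)_+\le\frac{2k^{5/2}}{w^{3/2}}\,\frac{\tau B_1}{1-B_1}.
\end{equation}

Let $\Sigma=\sum_{i=1}^{n-1}q^{-i}=r-(r+1)q^{-n}$. From $\log q\geq1/(r+1/2)$ we get $q^n\geq e^{4r-2}\geq7k^{3/2}$, and hence $\Sigma\geq r-0.02\geq1.75$. We use the inequality $|(1-z)/(1+z)|\le\exp\{-2\min(z,1/z)\}$ for $z>0$.

If $\tau\le q^{1-n}$, it gives $B_1\le\exp(-4\tau q^n\Sigma)$. If $q^{1-n}\le\tau\le1$, the $i$th largest of the numbers $\min(q^j\tau,q^{-j}/\tau)$, $1\le j<n$, is at least $q^{-i}$. In that case $B_1\le e^{-4\Sigma}$. Therefore
\begin{equation}\label{eps}
\frac{\tau B_1}{1-B_1}\le\max\Bigl(\frac1{4q^n\Sigma},\frac1{e^{4\Sigma}-1}\Bigr)\le\frac1{49k^{3/2}} .
\end{equation}

\subsubsection*{The risk}
For $j\geq0$, let $\nu=k+2j$, let $V\sim\chi_\nu^2$, and write $\|\cdot\|_\nu$ for the $L^2$ norm under this law. By \eqref{chi} and integration by parts,
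\begin{equation}\label{mixture}
\nu\int_0^\infty\Bigl(-4g'-\frac{g^2}w\Bigr)f_{\nu+2}\,\rd w=\EE[2g(V)(\nu-V)-g(V)^2]=2\nu-\|Vs(V)-2j\|_\nu^2 .
\end{equation}
In view of \eqref{stein}, it suffices to show that $\|Vs(V)-2j\|_\nu<\sqrt{2\nu}$ for every $j$.

Apply \eqref{mixture} first to $s_1(w)=1-k/(w+1)$, for which $g(w)=k/(w+1)$. For $h(w)=(w+1)^{-2}$, the identity $\EE[(V-\nu)h(V)]=2\EE[Vh'(V)]$ gives $\EE[Vh(V)]\geq(\nu-4)\EE[h(V)]$. Since $\nu\geq k\geq8$, Jensen's inequality then yields
\[
2\nu-\|Vs_1(V)-2j\|_\nu^2=k\,\EE\Bigl[\frac{4V-k}{(V+1)^2}\Bigr]\geq\frac{k(4\nu-16-k)}{(\nu+1)^2}\geq\frac{k\nu}{(\nu+1)^2}.
\]
Hence
\[
\|Vs_1(V)-2j\|_\nu\le\sqrt{2\nu}-\frac{k\nu}{2\sqrt{2\nu}\,(\nu+1)^2}\le\sqrt{2\nu}-\frac k{4\nu^{3/2}} .
\]
Replacing $s_1$ by its positive part does not increase the left side, because $2j\geq0$. Furthermore $\EE[V^{-3}]=1/\{(\nu-2)(\nu-4)(\nu-6)\}\le16\nu^{-3}$. By \eqref{dist}, \eqref{eps} and the triangle inequality,
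\[
\|Vs(V)-2j\|_\nu\le\sqrt{2\nu}-\Bigl(\frac14-\frac8{49}\Bigr)\frac k{\nu^{3/2}}<\sqrt{2\nu}.
\]
This proves Theorem \ref{thm:explicit}.\qed

\subsection{Lemmas}
The first lemma is the inequality behind the lower bound of \cite{New}. We include its proof for completeness. It rests on the classical integral
\begin{equation}\label{K}
\int_{-\infty}^\infty K(z)\,\rd z=\frac{\pi^2}2,\qquad K(z)=\log\coth\frac{|z|}2 .
\end{equation}

\begin{lemma}\label{lem:newman}
If $f\not\equiv0$ is rational of degree $n$, then
\[
\int_0^\infty\Bigl|\log\Bigl|\frac{f(-x)}{f(x)}\Bigr|\Bigr|\frac{\rd x}x\le\pi^2n .
\]
\end{lemma}
\begin{proof}
The logarithm is a sum of at most $2n$ terms $\pm\log|(x+z)/(x-z)|$, one for each finite non-zero zero or pole $z$. For fixed $|z|$, the absolute value of such a term is largest when $z$ is real, and it then equals $K(\log(x/|z|))$. Now apply \eqref{K}.
\end{proof}

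\begin{lemma}\label{lem:A}
Let $J=\lceil\log_2N\rceil$ and, for $\alpha\in\{0,1/2,1\}$, let
\[
A_\alpha(y)=\Bigl(\sum_{j=0}^J2^{-\alpha j}\Bigr)^{-1}\sum_{j=0}^J\frac{2^{-\alpha j}}{1+4^{-j}y^2}.
\]
\begin{enumerate}
\item $A_\alpha$ is even, has degree $O(\ell)$, and is increasing on $(-\infty,0]$. It satisfies $(1+y^2)^{-1}\le A_\alpha\le1$, $|yA_\alpha'|\le2A_\alpha$ and $|A_\alpha'|+|A_\alpha''|\le C$.
\item If $\alpha>0$, then $c(1+|y|)^{-\alpha}\le A_\alpha(y)\le C(1+|y|)^{-\alpha}$ on $[-N,N]$.
\item $A_0\geq c/\ell$ on $[-N,N]$, and $A_0'(y)\geq c/(\ell|y|)$ on $[-N,-1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
[Part 1] The function is a convex combination of the $J+1$ functions $(1+4^{-j}y^2)^{-1}$, each of which has the stated shape and bounds.

[Parts 2 and 3] By Part 1 we may assume $1\le|y|\le N$. Choose $i$ with $2^{i-1}<|y|\le2^i$. The term $j=i$ alone gives all the lower bounds. For the upper bound in Part 2, bound the terms with $j<i$ by $2^{(2-\alpha)j}/y^2$ and the others by $2^{-\alpha j}$, and sum the two geometric series.
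\end{proof}

\begin{lemma}\label{lem:switch}
Let $\beta\in\{1,3/2\}$. For large $N$ there is a rational function $S$ of degree at most $\beta\ell^2/\pi^2+C\ell\log\ell$, without poles in $[-N,N]$, such that
\[
S(y)-\mathbf 1\{y>0\}=(1-|y|/N)^2\,T(y)\qquad(0<|y|\le N),
\]
where
\[
|T(y)|+|yT'(y)|\le\frac{C\ell^{-5}}{|y|}\times\begin{cases}(1+y)^{-1},&y>0,\\(1+|y|)^{3-2\beta},&y<0.\end{cases}
\]
\end{lemma}
\begin{proof}
Put $u_j=\pi\sqrt{j/\beta}$, and let $n$ be the least integer with $u_n\geq\ell+12\log\ell$. Then $n=\beta\ell^2/\pi^2+O(\ell\log\ell)$. Define
\[
B(y)=\prod_{j=1}^nb_j(y),\qquad b_j(y)=\frac{y_j-y}{y_j+y},\qquad y_j=\ell^{-10}e^{u_j}.
\]
For $0<y\le N$, write $y=\ell^{-10}e^u$. Then $u\le\ell+10\log\ell$ and
\[
|b_j(y)|=\tanh(|u-u_j|/2)=e^{-K(u-u_j)}.
\]
If $u\le u_1$, then $B(y)\geq0$. Otherwise $|u-u_j|\le\pi(\sqrt2-1)/2<2/3$ for some $j$, so that $|B(y)|\le1/3$. Hence
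\begin{equation}\label{Brange}
-1/3\le B(y)\le1\qquad(0\le y\le N).
\end{equation}

Let $K_*=\min(K,\log\ell)$. We have $K(z)\le\log(1+2/|z|)$ for all $z$, and $K(z)\le Ce^{-|z|}$ for $|z|\geq1$. Thus \eqref{K} gives
\[
\int_{|z|\le\log\ell}K_*(z)\,\rd z=\frac{\pi^2}2-O(1/\ell).
\]
The function $\tau\mapsto K_*(u-\pi\sqrt{\tau/\beta})$ has total variation at most $2\log\ell$. Comparing the sum with an integral, we obtain for $u\geq0$
\begin{align*}
\sum_{j=1}^nK_*(u-u_j)&\geq\frac{2\beta}{\pi^2}\int_0^{u_n}K_*(u-z)\,z\,\rd z-2\log\ell\\
&\geq\frac{2\beta}{\pi^2}\int_{u-\log\ell}^{u+\log\ell}K_*(u-z)\,z\,\rd z-2\log\ell\\
&\geq\beta u-C-2\log\ell .
\end{align*}
The second step uses $u+\log\ell\le u_n$ and the fact that any negative $z$ contributes negatively. The third uses the symmetry of $K_*$ and $u=O(\ell)$. Therefore
\[
\Pi(y):=\prod_{j=1}^n\max(|b_j(y)|,1/\ell)\le C\ell^2(1+\ell^{10}y)^{-\beta}.
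\]
This bound also holds for $u<0$, since $\Pi\le1$. Now $|B|\le\Pi$. Also $|yb_j'|\le1/2$, which implies $|yB'|\le n\ell\,\Pi$. It follows that
\begin{equation}\label{Bsmall}
|B(y)|+|yB'(y)|\le C\ell^5(1+\ell^{10}y)^{-\beta}\le C\ell^{-5}y^{-1}(1+y)^{1-\beta}\qquad(0<y\le N).
\end{equation}

Set $\alpha=2-\beta$ and
\[
S(y)=\Bigl\{1+A_\alpha(y)\Bigl(\frac{N-y}{N+y}\Bigr)^2B(y)\Bigr\}^{-1}.
\]
Its degree is $n+O(\ell)$, and $S(0)=1/2$. Since $B(-y)=1/B(y)$ and $A_\alpha$ is even, we have for $0<y\le N$
\[
T(\pm y)=\mp\frac{B_\pm(y)}{1+(1-y/N)^2B_\pm(y)},\qquad B_\pm(y)=\frac{B(y)A_\alpha(y)^{\pm1}}{(1+y/N)^2}.
\]
By \eqref{Bsmall} and Lemma \ref{lem:A},
\begin{equation}\label{Bpm}
|B_\pm|+|yB_\pm'|\le C\ell^{-5}y^{-1}(1+y)^{1-\beta\mp\alpha}.
\end{equation}
Moreover $-2/3\le B_\pm\le2$. For $y\le1$ this follows from \eqref{Brange} and $1/2\le A_\alpha\le1$. For $y\geq1$ it follows from \eqref{Bpm} and $\alpha\le\beta$. Thus the denominator of $T$ is at least $1/3$, so $S$ has no pole in $[-N,N]$, and $T$ satisfies the bound \eqref{Bpm} with a larger constant. The exponents are $1-\beta-\alpha=-1$ and $1-\beta+\alpha=3-2\beta$, as required.
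\end{proof}

\end{document}
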